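# Distinguishing Network Spillover from Hidden Clusters in a Short Linear Panel Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shocks shared by a cluster of units can look like spillover along a network. We ask how many clusters it takes to explain away a spillover when cluster membership is unobserved. There are $n$ units in two groups, joined by fixed sparse bipartite networks and observed at dates $0,\dots,T$, with $T\ge2$ fixed. The null hypothesis has no spillover but up to $K$ hidden clusters per group, each with its own time effects and error distribution. We give a test that is valid in finite samples and, for fixed $K$, attains the detection boundary against local alternatives in a Gaussian spillover model. With bounded degrees the boundary is $n^{-1/(2k)}$, where $k$ is the least integer with $\binom{k+T-1}{T-1}>K$. Thus root-$n$ detection is possible exactly when $K<T$. In the same model, for bounded degrees and almost every fixed pair of spillover coefficients, the number of clusters needed to explain away the spillover is of exact order $(\log n)^{T-1}$.

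**Key words.** Spillover Effects; Networks; Hidden Clusters; Grouped Fixed Effects; Dynamic Linear Panel Models; Detection Boundary

**JEL Classification:** C12, C14, C21, C23

## 1. Introduction

Linked units may move together because one influences the other, or because their links follow clusters that receive common shocks. A bank and its borrowers, for example, may depend on the same regional property market. The two explanations call for different policies, so a researcher who finds co-movement along a network needs to tell them apart.

Possnig, Rotărescu and Song (2022), henceforth PRS, do so in a short dynamic panel of banks and firms. They remove fixed effects by the Helmert transform and cluster-specific time effects by subtracting cluster means. This requires the clusters to be known. In their application there is one cluster of banks and one of industrial sectors. A skeptic can reply that finer, unobserved clusters produce the estimated spillover. This paper asks how many clusters the skeptic needs.

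Our null hypothesis has no spillover in either direction and at most $K$ hidden clusters in each group. Membership may be related in any way to the networks, the fixed effects and the initial outcomes. Each cluster has its own time effects and error distribution. We measure power against a Gaussian version of the PRS model with one cluster per group, no covariates, and fixed networks of polylogarithmic degree in which a positive fraction of each group has in-neighbors.

We first construct a test that has correct level in finite samples, on every network. We then find the detection boundary for fixed $K$. Let $\rho_i^2$ be the sum of the squared spillover weights entering and leaving unit $i$, and let $k$ be the least integer with $\binom{k+T-1}{T-1}>K$.

- If $\sum_i\rho_i^{2k}\to0$, then $K$ clusters reproduce the joint law of the whole panel up to vanishing total variation.
- If $\sum_i\rho_i^{2k}\to\infty$ along local alternatives, our test has power tending to one.

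With bounded degrees the boundary is $n^{-1/(2k)}$. It is $n^{-1/2}$ for $K<T$, changes to $n^{-1/4}$ at $K=T$, and changes to $n^{-1/6}$ at $K=T(T+1)/2$.

Finally, we fix the spillover coefficients and let $K$ grow. With bounded degrees, $C(\log n)^{T-1}$ clusters explain away any spillover, even when clusters differ only in their time effects and all errors are i.i.d. normal. For almost every value of the coefficients, $c(\log n)^{T-1}$ clusters cannot.

The main difficulty is the impossibility result for fixed $K$. Each unit has a single cluster label, and that label must imitate the unit's dependence on all of its neighbors at once. We project the likelihood of the whole network, unit by unit, onto polynomials of degree below $k$. We then show that the projection is a mixture of cluster models with positive weights and is close to the original law.

**Literature Review**

Hidden clusters are interactive effects with zero-one loadings. Methods for interactive effects in short panels include Holtz-Eakin, Newey and Rosen (1988) and Ahn, Lee and Schmidt (2013), and, with networks, Kuersteiner and Prucha (2020) and Bai and Chen (2026). They need fewer factors than periods, which corresponds to our case $k=1$. Once $K\ge T$, no linear transformation of a unit's path removes the cluster effects in general. Bonhomme and Manresa (2015) recover hidden clusters by letting $T$ grow. We keep $T$ fixed, cover every $K$, and do not classify units.

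Shalizi and Thomas (2011) show that contagion and latent homophily are generically confounded. Ver Steeg and Galstyan (2013) derive tests under restrictions on the latent traits, and Clark (2026) gives sensitivity bounds indexed by the strength of homophily. We leave the strength unrestricted and bound the number of types. Our way of evaluating power follows the design sensitivity of Rosenbaum (2004). Wang and Jadbabaie (2025) study how denseness slows the estimation of peer effects.

Our test uses the known fact that a confounder with $K$ states bounds the rank of a moment matrix by $K$. See Anandkumar et al. (2012), Kasahara and Shimotsu (2014), Mazaheri et al. (2023), and especially Sgouritsa et al. (2013), who contrast this bound with the high rank produced by a direct causal link. These papers use independent samples. Rates that worsen with the number of components are also familiar in mixture estimation (Heinrich and Kahn, 2018). To our knowledge, the boundary for detecting spillover against $K$ hidden clusters has not been determined before.

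Wu and Verdú (2010) and Ma, Wu and Yang (2024) study how many components are needed to approximate a univariate Gaussian mixture. Our logarithmic threshold is related to theirs, and we borrow the use of trigonometric moment matrices from the latter paper. We also use the smoothing of lattice Gaussians, as in Regev (2009), and an induction for nonvanishing partition functions in the style of Dobrushin (1996) and Barvinok (2016).

Section 2 describes the two competing models. Section 3 gives the test and the asymptotic theory. Section 4 draws implications for the design of a study, and Section 5 concludes. The proofs are in the Supplemental Note.

## 2. Spillover and Hidden Clusters

### 2.1. A Linear Panel Model of Spillover Between Banks and Firms

The set $N$ of $n$ units consists of banks $N_B$ and firms $N_F$. We observe $Y_i=(y_{i,0},\dots,y_{i,T})^\top$ for each unit, where $T\ge2$ is fixed. Put $D=T-1$.

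Each unit $i$ has a known, nonrandom, time-invariant in-neighborhood $N(i)$, contained in the other group. Let $d_i=|N(i)|$. Let $g_{ij}=1/d_i$ for $j\in N(i)$ and $g_{ij}=0$ otherwise. The spillover model is

$$
y_{i,t}=\alpha_i y_{i,t-1}+\beta_i\sum_j g_{ij}\,(y_{j,t-1}-y^C_{j,t-1})+v_i+f_{i,t}+\varepsilon_{i,t}. \tag{2.1}
$$

Here $y^C_{j,t}$ is the average outcome in the group of $j$, $v_i$ is a fixed effect, and $f_{i,t}$ is a nonrandom time effect common to the group of $i$. The pair $(\alpha_i,\beta_i)$ equals $(\alpha_B,\beta_{FB})$ for banks and $(\alpha_F,\beta_{BF})$ for firms. This is the empirical specification of PRS without covariates. We write $\beta=(\beta_{FB},\beta_{BF})$ and denote the law of the data by $P_\beta$.

### 2.2. The Hypothesis of Hidden Clusters

The competing explanation is

$$
y_{i,t}=\alpha_i y_{i,t-1}+v_i+\pi_{t,\mu(i)}+\varepsilon_{i,t}. \tag{2.2}
$$

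Let $\mathcal H_K$ be the set of laws generated by (2.2) under the following conditions.

(a) The coefficients $\alpha_B,\alpha_F$ lie in $[-1,1]$.

(b) The map $\mu$ divides each group into at most $K$ clusters.

(c) The joint law of $\mu$, $\pi$ and $(y_{i,0},v_i)_{i\in N}$ is arbitrary. Given these, the vectors $\varepsilon_i=(\varepsilon_{i,1},\dots,\varepsilon_{i,T})^\top$ are independent, have mean zero, and are identically distributed within each cluster.

Let $\mathcal H_K^{\mathrm N}\subset\mathcal H_K$ be the subclass in which all the $\varepsilon_{i,t}$ are conditionally i.i.d. $N(0,\sigma^2)$ for some $\sigma>0$.

We say that a class $\mathcal H$ *explains away* $P_\beta$ if the total variation distance from $P_\beta$ to $\mathcal H$ tends to zero. Every test then has power at most its size plus $o(1)$. This remains true if size is controlled only over nonrandom cluster structures, because a random structure is a mixture of nonrandom ones.

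## 3. Testing and Inference

### 3.1. A Rank Test

Define

$$
k=\min\Big\{l\ge1:\ \binom{l+D}{D}>K\Big\}. \tag{3.1}
$$

Let $H$ be the $D\times T$ Helmert matrix of Arellano and Bover (1995), so that $H\mathbf 1=0$ and $HH^\top=I_D$. For $a\in[-1,1]$, define the residual and its bounded transformation

$$
u_i(a)=H\,(y_{i,t}-ay_{i,t-1})_{t=1}^T,\qquad 
\phi(u)=\Big(u^\nu e^{-\|u\|^2/2}/\sqrt{\nu!}\Big)_{|\nu|\le k},
$$

where $\nu$ is a multi-index. The vector $\phi$ has more than $K$ entries, and $\|\phi\|\le1$. Let $\Phi_B(a)$ be the matrix with rows $\phi(u_i(a))^\top$, $i\in N_B$.

For a bank $i$, let $p_i$ and $q_i$ be the vectors $(g_{ij})_{j\in N_F}$ and $(g_{ji})_{j\in N_F}$, each centered to sum to zero. Put

$$
\xi_i=(\|p_i\|^2,\ p_i^\top q_i,\ \|q_i\|^2),\qquad 
x_i=\Big(\sum_jp_{ij}Y_j,\ \sum_jq_{ij}Y_j,\ \xi_i,\ \xi_iy_{i,0}\Big).
$$

Let $\Pi_B$ be the projection matrix of a regression, across banks, on all monomials in $x_i$ of degree at most $k$. Writing $\mathsf s_j$ for the $j$-th largest singular value, define

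$$
\hat Q_B=\min_{a\in[-1,1]}\ \frac{\mathsf s_{K+1}^2(\Pi_B\Phi_B(a))}{\operatorname{tr}\Pi_B}.
$$

Define $\hat Q_F$ by exchanging the groups. The test of level $\tau$ rejects when $\max\{\hat Q_B,\hat Q_F\}>2/\tau$.

**Theorem 3.1.** *For every $n$, all networks and every law in $\mathcal H_K$, the test rejects with probability at most $\tau$.*

A researcher can test $K=1,2,\dots$ in turn and report the first value that is not rejected. This is a lower confidence bound on the number of clusters in any explanation without spillover.

### 3.2. Asymptotic Theory

**Assumption 3.1.** There are constants $c,C>0$ such that, for all large $n$:

(i) at least $cn$ banks and at least $cn$ firms have $d_i\ge1$;

(ii) all in-degrees and out-degrees are at most $(\log n)^C$.

The next assumption concerns $P_\beta$ only. It does not restrict the null hypothesis.

**Assumption 3.2.** (i) The pairs $(y_{i,0},v_i)$ and the errors $\varepsilon_{i,t}$ are mutually independent. Each pair is nondegenerate bivariate normal, and $\varepsilon_{i,t}\sim N(0,\sigma_i^2)$ with $\sigma_i>0$.

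(ii) These laws, $\alpha_i\in[-1,1]$ and $f_{i,t}$ depend on $i$ only through its group, and do not depend on $n$.

(iii) In both groups, $\operatorname{Cov}(y_{i,0},(\alpha_i-1)y_{i,0}+v_i)\ne0$.

Part (iii) is the usual condition that the initial outcome be a relevant instrument for the first difference. Define

$$
\rho_i^2=\sum_j\big(\beta_i^2g_{ij}^2+\beta_j^2g_{ji}^2\big),\qquad \mathcal I_k=\sum_{i\in N}\rho_i^{2k}.
$$

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold. Fix $K$, define $k$ by (3.1), and let $\beta$ depend on $n$.*

*(i) If $\mathcal I_k\to0$, then $\mathcal H_K$ explains away $P_\beta$. The error law of each cluster can be taken within total variation distance $O(1/\log n)$ of $N(0,\sigma_i^2I_T)$.*

*(ii) If $\mathcal I_k\to\infty$ and $\|\beta\|\le n^{-\epsilon}$ for some $\epsilon>0$, then the test of Section 3.1, at any fixed level, rejects with $P_\beta$-probability tending to one.*

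The exponent has a simple explanation. Spillover shifts the conditional mean of the $D$-dimensional residual by an amount of order $\rho_i$. It therefore shifts the conditional mean of a Hermite polynomial of degree $l$ by an amount of order $\rho_i^l$. Hidden clusters can absorb a $K$-dimensional space of such shifts. This accommodates all polynomials of degree below $k$, but not all of degree up to $k$.

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold, that all degrees are bounded, and that $\beta$ is fixed.*

*(i) There is $C>0$ such that $\mathcal H_K^{\mathrm N}$ explains away $P_\beta$ whenever $K\ge C(\log n)^{T-1}$.*

*(ii) For Lebesgue-almost every $\beta$ there are $c>0$ and tests whose power under $P_\beta$ tends to one and whose size over $\mathcal H_K$ tends to zero whenever $K\le c(\log n)^{T-1}$. The same holds for every sufficiently small $\beta\neq0$, and for every $\beta$ with exactly one nonzero entry.*

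Part (i) uses the smaller null class and part (ii) the larger, so the threshold has the same order for both. The tests in part (ii) differ from that of Section 3.1 and may depend on $P_\beta$.

## 4. Implications for Panel Length and Network Structure

### 4.1. Panel Length

With bounded degrees, $\mathcal I_k$ is of order $n\|\beta\|^{2k}$. The table shows the values of $K$ that give each detection boundary. PRS simulate $T=5$ and $T=10$, and their eight years of data correspond to $T=7$.

| | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/8}$ |
|---|---|---|---|---|
| $T=2$ | 1 | 2 | 3 | 4 |
| $T=5$ | 1–4 | 5–14 | 15–34 | 35–69 |
| $T=7$ | 1–6 | 7–27 | 28–83 | 84–209 |
| $T=10$ | 1–9 | 10–54 | 55–219 | 220–714 |

The boundary also limits estimation. Assign $\beta=0$ to the laws in $\mathcal H_K$. No estimator converges faster than $n^{-1/(2k)}$ uniformly over these laws and the $P_\beta$ with $\beta$ near zero, since thresholding it would contradict Theorem 3.2(i). In particular, uniform root-$n$ estimation is impossible when $K\ge T$.

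### 4.2. Network Structure

If every in-degree and out-degree equals $d$, then $\rho_i^2=\|\beta\|^2/d$ and the boundary is $\sqrt d\,n^{-1/(2k)}$. Doubling the degree must be offset by multiplying the sample size by $2^k$. Denseness, which reduces power in the simulations of PRS, is therefore more costly when clusters are hidden.

Hubs work in the opposite direction. Suppose that $\beta_{FB}=0$, that each firm has one bank as its in-neighbor, and that each bank used in this way serves $m$ firms, with $m$ at most polylogarithmic. Then $\mathcal I_k$ is of order $nm^{k-1}\beta_{BF}^{2k}$. Concentrated lending leaves the rate unchanged when $K<T$ and improves it when $K\ge T$.

## 5. Conclusion

In the Gaussian model on sparse networks, a short panel can distinguish spillover from any fixed number of hidden clusters, at a rate determined by $\mathcal I_k$. With bounded degrees, the distinction disappears when the number of clusters reaches order $(\log n)^{T-1}$.

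The results have limits. We test the joint absence of both spillovers, and we compute power when no hidden clusters are present. The critical value is conservative, and we have not studied finite-sample power. Theorem 3.2(i) lets error laws differ slightly across clusters, so the fixed-$K$ boundary for $\mathcal H_K^{\mathrm N}$ may be smaller. The empirical networks of PRS are dense, and we draw no conclusion about their estimates.

## References

Ahn, S. C., Y. H. Lee and P. Schmidt (2013). Panel data models with multiple time-varying individual effects. *Journal of Econometrics* 174.

Anandkumar, A., D. Hsu, F. Huang and S. Kakade (2012). Learning mixtures of tree graphical models. *Advances in Neural Information Processing Systems* 25.

Arellano, M. and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics* 68.

Bai, J. and J. C. Chen (2026). Fixed-$T$ dynamic spatial panel model with common shocks. arXiv:2608.22499.

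Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83.

Clark, D. A. (2026). Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197.

Dobrushin, R. L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. *American Mathematical Society Translations, Series 2*, 177.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46.

Holtz-Eakin, D., W. Newey and H. Rosen (1988). Estimating vector autoregressions with panel data. *Econometrica* 56.

Kasahara, H. and K. Shimotsu (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *Journal of the Royal Statistical Society, Series B* 76.

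Kuersteiner, G. and I. Prucha (2020). Dynamic spatial panel models: networks, common shocks, and sequential exogeneity. *Econometrica* 88.

Ma, Y., Y. Wu and P. Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Mazaheri, B., S. Gordon, Y. Rabani and L. Schulman (2023). Causal discovery in mixtures of populations. arXiv:2311.07454.

Possnig, C., A. Rotărescu and K. Song (2022). Estimating dynamic spillover effects along multiple networks in a linear panel model. arXiv:2211.08995.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM* 56.

Rosenbaum, P. (2004). Design sensitivity in observational studies. *Biometrika* 91.

Sgouritsa, E., D. Janzing, J. Peters and B. Schölkopf (2013). Identifying finite mixtures of nonparametric product distributions and causal inference of confounders. arXiv:1309.6860.

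Shalizi, C. and A. Thomas (2011). Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods and Research* 40.

Ver Steeg, G. and A. Galstyan (2013). Statistical tests for contagion in observational social network studies. *Proceedings of AISTATS*.

Wang, W. W. and A. Jadbabaie (2025). Weak identification in peer effects estimation. arXiv:2508.04897.

Wu, Y. and S. Verdú (2010). The impact of constellation cardinality on Gaussian channel capacity. *Proceedings of the Allerton Conference*.

---

# Supplemental Note

## A. Mathematical Proofs

Assumptions 3.1 and 3.2 are in force except in the proof of Theorem 3.1. Constants $c,C$ do not depend on $n$, on the unit or on $a\in[-1,1]$. We write $\tilde O(x)$ for a quantity bounded in norm by $x(\log n)^C$.

For a matrix $E$ with blocks $E_{ij}$, $i,j\in N$, let $\|E\|_*$ be the largest row or column sum of the operator norms $\|E_{ij}\|$. This norm is submultiplicative and dominates $\|E\|$. We use the Gaussian Poincaré inequality and an elementary Sobolev inequality. For a Gaussian vector $Z=(Z_i)$ and smooth functions $\chi_i$ and $X$, they read

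$$
\operatorname{Var}\sum_i\chi_i(Z_i)\le\|\operatorname{Var}Z\|\sum_i\mathbf E\|\nabla\chi_i(Z_i)\|^2,\qquad 
\sup_a|X(a)|^2\le C\int_{-1}^1(|X|^2+|X'|^2). \tag{A.1}
$$

Let $J_{ij}=\beta_i(g_{ij}-1\{d_i>0\}/n_j)$ when $i,j$ are in different groups, where $n_j$ is the size of the group of $j$. Let $J_{ij}=0$ otherwise. Let $Y_i^0$ be the path generated by the same shocks with $\beta=0$. These paths are independent, with positive definite variances $\Sigma_B$ or $\Sigma_F$.

Let $R_i$, equal to $R_B$ or $R_F$, have entries $\alpha_i^{t-1-s}1\{s<t\}$ in row $t$ and column $s$, for $0\le s,t\le T$. Let $\mathbf R$ have blocks $J_{ij}R_i$. Then $\mathbf R^{T+1}=0$ and

$$
Y=(I-\mathbf R)^{-1}Y^0=\sum_{l=0}^T\mathbf R^lY^0. \tag{A.2}
$$

The rows of $J$ sum to zero, so $\mathbf EY=\mathbf EY^0$. Write $\Sigma=\operatorname{Var}Y$ and $\Sigma^0=\operatorname{Var}Y^0$.

Put $b=\max\{\|\beta\|,1/n\}$. Then $\|J\|_*=\tilde O(b)$ and $\rho_i=\tilde O(b)$. At least $n(\log n)^{-C}$ banks have a link carrying the larger of $|\beta_{FB}|$ and $|\beta_{BF}|$. Hence, for each fixed $l\ge0$,

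$$
S_l:=\sum_{i\in N_B}\rho_i^{2l}\ \ge\ n\|\beta\|^{2l}(\log n)^{-C}, \tag{A.3}
$$

where $S_0=|N_B|$. Call a symmetric block matrix $E$ *small* if

$$
\|E\|_*=\tilde O(b),\qquad \|E_{ii}\|+\sum_j\|E_{ij}\|^2\le C\rho_i^2+\tilde O(b^3)\quad\text{for all }i.
$$

For a bank $i$ and a firm $j$, define

$$
G_1=R_B\Sigma_F,\quad G_2=\Sigma_BR_F^\top,\quad \omega=\operatorname{Cov}(Y_i^0,y_{i,0}),\quad C_{ij}=\beta_{FB}p_{ij}G_1+\beta_{BF}q_{ij}G_2.
$$

**Lemma A.1.** *Suppose that $b\le n^{-\epsilon}$.*

*(i) The matrix $\Sigma-\Sigma^0$ is small, and $\Sigma_{ij}=C_{ij}+\tilde O(b^2)$ for every bank $i$ and firm $j$.*

*(ii) If $E$ is small and $M$ is symmetric and block diagonal with eigenvalues in $[c,C]$, then $(M+E)^{-1}-M^{-1}$ is small.*

**Proof:** Expand $\Sigma$ using (A.2). The first-order term is $\mathbf R\Sigma^0+\Sigma^0\mathbf R^\top$. Its within-group blocks vanish. Its bank-firm blocks are $J_{ij}G_1+J_{ji}G_2=C_{ij}+\tilde O(b/n)$.

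The second-order term has $\|\cdot\|_*$-norm $\tilde O(b^2)$. Its $i$-th diagonal block is bounded by
$$C\sum_j(J_{ij}^2+J_{ji}^2)\le C\rho_i^2+Cb^2/n.$$
The remaining terms have $\|\cdot\|_*$-norm $\tilde O(b^3)$. This proves (i).

For (ii), the Neumann series gives the difference as $-M^{-1}EM^{-1}+M^{-1}EM^{-1}EM^{-1}$, up to $\tilde O(b^3)$ in $\|\cdot\|_*$. The first term is small. The second has norm $\tilde O(b^2)$ and diagonal blocks bounded by $C\sum_j\|E_{ij}\|^2$. ∎

A *contrast* is a vector $\mathbf c\in\mathbb R^{T+1}$ whose entries sum to zero. The next lemma shows that the two directions of spillover cannot cancel each other to first order.

**Lemma A.2.** *For all contrasts $\mathbf c$ and all $x\in\mathbb R^2$,*

$$
\|\mathbf c^\top(x_1G_1+x_2G_2)\|^2+\|x\|^2(\mathbf c^\top\omega)^2\ge c\|x\|^2\|\mathbf c\|^2.
$$

**Proof:** By compactness, it suffices to show that $x\ne0$, $\mathbf c^\top\omega=0$ and $\mathbf c^\top(x_1G_1+x_2G_2)=0$ imply $\mathbf c=0$.

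For any $\alpha$, the linear form of a contrast can be written as

$$
w_0(y_1-y_0)+\sum_{t=1}^Tw_t(y_t-\alpha y_{t-1}),\qquad \sum_{t=1}^Tw_t=0.
$$

Take $\alpha=\alpha_i$ and evaluate at $Y_i^0$. The sum equals $\sum_tw_t\varepsilon_{i,t}$ plus a constant. By Assumption 3.2(iii), the contrast is uncorrelated with $y_{i,0}$ only if $w_0=0$.

Apply this to $\mathbf c$ and a bank $i$. For a firm $j$, put $\eta=\mathbf c^\top R_BY_j^0=\sum_tw_ty^0_{j,t-1}$. Multiply $\mathbf c^\top(x_1G_1+x_2G_2)=0$ on the right by the coefficient vectors of $y_0$ and of $y_s-\alpha_Fy_{s-1}$. This gives $x_1\operatorname{Cov}(\eta,y_{j,0})=0$ and

$$
x_1\operatorname{Cov}(\eta,v_j+\varepsilon_{j,s})+x_2\sigma_i^2\sum_{1\le t<s}\alpha_B^{s-1-t}w_t=0,\qquad s=1,\dots,T. \tag{A.4}
$$

If $x_1=0$, then (A.4) gives $w_1=\dots=w_{T-1}=0$, and hence $w_T=0$.

If $x_1\ne0$, then $\eta$ is a contrast of $Y_j^0$ uncorrelated with $y_{j,0}$. By the representation above, $\eta=\sum_s\tilde w_s\varepsilon_{j,s}$ plus a constant, where $w_t=\tilde w_{t-1}-\alpha_F\tilde w_t$ and $\tilde w_0=0$. The first term of (A.4) is then $x_1\sigma_j^2\tilde w_s$. Induction on $s$ gives $\tilde w_s=w_s=0$. ∎

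In Lemmas A.3 and A.4 we suppose that $b\le n^{-\epsilon}$ and $S_k\to\infty$. Then $b=\|\beta\|$ for large $n$.

Write $u_i=u_i(a)=LY_i$. The rows of $L=L(a)$ are linearly independent contrasts. For a bank $i$, let $\bar\rho_i^2=\beta_{FB}^2\|p_i\|^2+\beta_{BF}^2\|q_i\|^2$. By sparsity, $\rho_i^2/2\le\bar\rho_i^2\le\rho_i^2$. Define

$$
\theta_i=L\Big(\sum_jC_{ij}Y_j+\bar\rho_i^2\,\omega\,(y_{i,0}-\mathbf Ey_{i,0})\Big),
$$
$$
V_i=L\sum_jC_{ij}\Sigma_FC_{ij}^\top L^\top,\qquad 
\Gamma_i=L\Big(\sum_jC_{ij}C_{ij}^\top+\bar\rho_i^2\omega\omega^\top\Big)L^\top .
$$

Since $\sum_jC_{ij}=0$, the vector $\theta_i$ has mean zero. We have $\|V_i\|\le C\rho_i^2$. Summing Lemma A.2 over $j$ shows that the eigenvalues of $\Gamma_i$ lie in $[c\rho_i^2,C\rho_i^2]$. Lemma A.1 and $\sum_j\|C_{ij}\|=\tilde O(b)$ give

$$
\operatorname{Cov}(u_i,\theta_i)=\Gamma_i+\tilde O(b^3),\quad \operatorname{Var}\theta_i=V_i+\tilde O(b^3),\quad \operatorname{Var}u_i=L\Sigma_BL^\top+\Delta_i, \tag{A.5}
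$$

where $\delta_i:=\|\Delta_i\|^{1/2}\le C\rho_i+\tilde O(b^{3/2})$.

Define Hermite polynomials by
$$e^{s^\top\theta-s^\top Vs/2}=\sum_\nu h_\nu(\theta,V)s^\nu/\sqrt{\nu!},$$
and let $h_i=(h_\nu(\theta_i,V_i))_{|\nu|\le k}$. Choose linear combinations $\psi=(\psi_\kappa)_{|\kappa|\le k}=\Psi(a)\phi$ such that

$$
\mathbf E\,\partial^\nu\psi_\kappa(LY_i^0)=\sqrt{\kappa!}\,1\{\nu=\kappa\},\qquad |\nu|\le k. \tag{A.6}
$$

This linear system is nonsingular. Indeed, suppose that all these expectations vanish for $P(u)e^{-\|u\|^2/2}$, where $P$ has degree at most $k$. By Gaussian integration by parts, this function is orthogonal to every polynomial of degree at most $k$. In particular it is orthogonal to $P$, so $P=0$. Consequently $\Psi(a)$ is smooth on $[-1,1]$. Put

$$
\hat M=\sum_{i\in N_B}\psi(u_i)h_i^\top,\qquad W=\operatorname{diag}\big(S_{|\nu|}^{-1/2}\big)_{|\nu|\le k}.
$$

**Lemma A.3.** *For large $n$ and all $a$, $\mathsf s_{\min}(W\,\mathbf E[\hat M]\,W)\ge c$.*

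**Proof:** Let $m=|\kappa|$ and $l=|\nu|$. Consider the expectation of $\partial^\nu\psi_\kappa$ under the normal law with mean $\mathbf Eu_i$ and variance $L\Sigma_BL^\top+t\Delta_i$. Each derivative in $t$ applies the operator $\frac12\operatorname{tr}(\Delta_i\nabla^2)$. By (A.6), the $j$-th derivative vanishes at $t=0$ when $l+2j<m$. All derivatives of $\psi$ are bounded, so Taylor's theorem gives

$$
|\mathbf E\,\partial^\nu\psi_\kappa(u_i)|\le C\delta_i^{(m-l)_+},\qquad 
\mathbf E\,\partial^\nu\psi_\kappa(u_i)=\sqrt{\kappa!}\,1\{\nu=\kappa\}+O(\delta_i^2). \tag{A.7}
$$

Joint normality gives

$$
\mathbf E\big[\psi_\kappa(u_i)e^{s^\top\theta_i-s^\top V_is/2}\big]
=e^{s^\top(\operatorname{Var}\theta_i-V_i)s/2}\;\mathbf E\,\psi_\kappa\big(u_i+\operatorname{Cov}(u_i,\theta_i)s\big).
$$

By (A.5) and (A.7), the coefficients of degree $l$ in $s$ of the last expectation are $\tilde O(b^{l+m})$. Dropping the exponential prefactor and replacing the covariance by $\Gamma_i$ therefore changes the coefficients of degree $l$ on the right by $\tilde O(b^{l+m+1})$. Up to an error $\tilde O(b^{l+m+1/2})$, the block of $\mathbf E[\psi(u_i)h_i^\top]$ with degrees $(m,l)$ is thus:

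- zero if $m<l$;
- bounded by $C\rho_i^{l+m}$ if $m>l$;
- the $l$-th symmetric tensor power of $\Gamma_i$, in an orthonormal basis, if $m=l$.

The last matrix is symmetric with eigenvalues between $c\rho_i^{2l}$ and $C\rho_i^{2l}$. Sum over $i$, and use (A.3) and $\sum_i\rho_i^{l+m}\le\sqrt{S_lS_m}$. Up to $\tilde O(b^{1/2})$, the matrix $W\mathbf E[\hat M]W$ is block triangular with bounded entries and diagonal blocks at least $cI$. Its inverse is therefore bounded. ∎

**Lemma A.4.** *We have $\sup_a\|W(\hat M-\mathbf E\hat M)W\|=o_P(1)$ and $\sup_a\sum_i\|Wh_i\|^2=O_P(1)$.*

**Proof:** Let $l=|\nu|$. The second claim follows from (A.3) and
$$\mathbf E\sup_ah_\nu(\theta_i,V_i)^2\le C(\rho_i^2+\tilde O(b^3))^l.$$

For the first, let $\Theta_i$ be the vector multiplying $L$ in the definition of $\theta_i$, and let $\Theta_i^0=\sum_jC_{ij}Y_j^0$. Put

$$
Z_i=\big(Y_i^0,\ \Theta_i^0/b,\ (Y_i-Y_i^0)/b,\ (\Theta_i-\Theta_i^0)/b^2\big).
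$$

By (A.2), $Z=(Z_i)$ is Gaussian with bounded means and $\|\operatorname{Var}Z\|=\tilde O(1)$. Let $\hat M^0$ be $\hat M$ with $(Y_i,\Theta_i)$ replaced by $(Y_i^0,\Theta_i^0)$.

The $i$-th summand of $\hat M_{\kappa\nu}$ is a function of $Z_i$ whose gradient is bounded by $\tilde O(b^l)(1+\|Z_i\|)^C$. For $\hat M_{\kappa\nu}-\hat M^0_{\kappa\nu}$, the bound has an extra factor $b$. By (A.1), the two variances are $\tilde O(nb^{2l})$ and $\tilde O(nb^{2l+2})$.

If $\kappa=0$, the normalized entry has variance $\tilde O(nb^{2l})/(S_0S_l)=\tilde O(1/n)$.

If $\kappa\ne0$, the variables $\psi_\kappa(LY_i^0)$ are bounded and centered, and they are independent of each other and of the firms' $Y_j^0$. Hence $\operatorname{Var}\hat M^0_{\kappa\nu}\le CS_l$. The normalized entry of $\hat M$ then has variance at most $C/S_{|\kappa|}\le C/S_k\to0$.

The same bounds hold for derivatives in $a$, because the derivative of the centered variable $\psi_\kappa(LY_i^0)$ is again centered. The second inequality in (A.1) gives uniformity. ∎

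We turn to the impossibility result. Fix $\Lambda\ge1$. Call a signed measure *admissible* if it has total mass one and total variation norm at most $\Lambda$.

**Lemma A.5.** *Let $U_j(u_j)$ and $U_{jl}(u_j,u_l)$, indexed by units and by unordered pairs of units, be complex measurable functions with*

$$
\|U_j\|_\infty+\sum_{l\ne j}\|U_{jl}\|_\infty\le\frac1{20\Lambda^2}\quad\text{for every }j.
$$

*For admissible $m_1,\dots,m_n$, define*

$$
\Xi(m_1,\dots,m_n)=\int\exp\Big(\sum_jU_j+\sum_{j<l}U_{jl}\Big)\prod_jdm_j .
$$

*Then $\Xi\ne0$. Replacing one $m_i$ by another admissible measure multiplies $\Xi$ by a number within $1/2$ of one.*

**Proof:** We use induction on $n$, adding the claim that inserting a factor $F(u_i)$ in the integral gives a value of modulus at most $2\Lambda\|F\|_\infty|\Xi|$. The case $n=0$ is trivial.

Fix $i$ and $u_i$. For $t\in[0,1]$, let $\Xi^-(t)$ be the integral over the other units, with $U_j$ replaced by $U_j+tU_{ij}(u_i,\cdot)$. This smaller system satisfies the hypothesis. Hence $\Xi^-(t)\neq0$ and $|\partial_t\log\Xi^-(t)|\le2\Lambda\sum_j\|U_{ij}\|_\infty$. It follows that

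$$
e^{U_i(u_i)}\Xi^-(1)=\Xi^-(0)\,e^{\zeta(u_i)},\qquad |\zeta|\le1/(10\Lambda),
$$

where $\Xi^-(0)$ does not depend on $u_i$.

Now $|e^\zeta-1|\le1/(5\Lambda)$. So $\Xi/\Xi^-(0)=\int e^\zeta dm_i$ is within $1/5$ of one for every admissible $m_i$. The ratio of two such numbers is within $1/2$ of one. Finally, inserting $F$ gives at most $\Lambda\|F\|_\infty(6/5)/(4/5)$ times $|\Xi|$. ∎

**Lemma A.6.** *Suppose that $\mathcal I_k\to0$. Let $(u_i,\lambda_i)_{i\in N}$ be centered Gaussian, with $u_i\in\mathbb R^D$ and $\lambda_i\in\mathbb R^2$. Suppose that its variance is a small matrix plus the block diagonal matrix with blocks $I_D\oplus\Omega_i$, where the $\Omega_i$ have eigenvalues in $[c,C]$. Let $K_0=\binom{k-1+D}{D}$.*

*Then there are laws $\gamma_0,\dots,\gamma_{K_0-1}$ on $\mathbb R^D$ and a joint law of $\lambda$ and labels $\mu$ with the following property. Drawing $u_i\sim\gamma_{\mu(i)}$ independently, given $(\lambda,\mu)$, reproduces the law of $(u,\lambda)$ up to $o(1)$ in total variation. Each $\gamma_c$ has mean $O(1/\log n)$ and is within $O(1/\log n)$ of $N(0,I_D)$ in total variation.*

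**Proof:** By (A.3), $nb^{2k}=\tilde O(1)$, so Lemma A.1 applies.

*Step 1: Truncation.* By Lemma A.1(ii), the conditional density of $u$ given $\lambda$, relative to the standard normal law, is proportional to $e^{\mathcal E_1}$, where

$$
\mathcal E_z(u)=z\sum_{i<j}u_i^\top A_{ij}u_j+z\sum_{i,j}u_i^\top B_{ij}\lambda_j+\frac{z^2}2\sum_iu_i^\top A_{ii}u_i .
$$

Here $A_{ij}$ and $B_{ij}$ are submatrices of the blocks of a small matrix. The coefficient of $z^l$ in $e^{\mathcal E_z}$ has degree at most $l$ in each $u_i$.

Condition on the event that all $\|u_i\|$ and $\|\lambda_i\|$ are at most $\log n$. This changes the law by $o(1)$. We keep the resulting marginal law of $\lambda$, and fix $\lambda$ until the end of Step 4. Let $\gamma$ be $N(0,I_D)$ conditioned on $\|u\|\le\log n$. Then $u$ has density $\mathsf p\propto e^{\mathcal E_1}$ relative to $\gamma^{\otimes n}$.

*Step 2: The clusters.* Let $1,\chi_1,\dots,\chi_{K_0-1}$ be an orthonormal basis, in $L^2(\gamma)$, of the polynomials of degree below $k$. The moments of $\gamma$ converge to normal moments, so the $\chi_c$ have bounded coefficients. On the support of $\gamma$ they are therefore bounded by some $M\ge1$ with $M=\tilde O(1)$. Let $\eta=1/(K_0M\log n)$ and, for $c\ge1$, put

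$$
\varphi_0=1-\eta\sum_{c\ge1}\chi_c,\quad \varphi_c=1+\eta\chi_c,\quad 
\ell_0=\frac1{K_0}\Big(1-\frac1\eta\sum_{c\ge1}\chi_c\Big),\quad \ell_c=\ell_0+\frac{\chi_c}\eta .
$$

The $\varphi_c$ are probability densities within $1/\log n$ of one. Set $\gamma_c=\varphi_c\gamma$. The families $(\varphi_c)$ and $(\ell_c)$ are dual bases, so the orthogonal projection onto polynomials of degree below $k$ is

$$
(\mathsf PF)(u)=\sum_c\varphi_c(u)\int\ell_cF\,d\gamma=:\int F\,d\mathsf P(u,\cdot).
$$

Point masses, $\gamma$, $\mathsf P(u,\cdot)$ and $K_0\ell_c\gamma$ are all admissible for some $\Lambda=\tilde O(1)$. Since $\|A_{ii}\|=\tilde O(b^2)$, Lemma A.5 applies to $\mathcal E_z$ for complex $|z|\le r:=b^{-1}(\log n)^{-C}$, with $C$ large. Denote its integral by $\Xi_z$, and note that $r\to\infty$.

Let $\mathsf P_i$ act on $u_i$, and define

$$
\mathsf q=\mathsf P_1\cdots\mathsf P_n\,\mathsf p=\sum_\mu w(\mu)\prod_i\varphi_{\mu(i)}(u_i),\qquad 
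w(\mu)=\frac{\Xi_1\big((K_0\ell_{\mu(i)}\gamma)_i\big)}{K_0^n\,\Xi_1(\gamma,\dots,\gamma)} .
$$

For $z\in[0,1]$, each $\Xi_z$ is real, continuous and nonzero, and $\Xi_0=1$. Hence $w(\mu)>0$. The weights sum to one because $\mathsf P$ preserves integrals. We take $w$ as the conditional law of $\mu$ given $\lambda$.

*Step 3: Conditional densities.* Let $\mathsf p^{(i)}_z$ be $\Xi_z$ evaluated at the point masses at $u_1,\dots,u_i$, followed by copies of $\gamma$. Define $\mathsf q^{(i)}_z$ in the same way with $\mathsf P(u_j,\cdot)$ replacing the point masses. Put

$$
\mathsf p_i(z)=\mathsf p_z^{(i)}/\mathsf p_z^{(i-1)},\qquad \mathsf q_i(z)=\mathsf q_z^{(i)}/\mathsf q_z^{(i-1)}.
$$

At $z=1$ these are the conditional densities of $u_i$ given $u_1,\dots,u_{i-1}$. By Lemma A.5, they are analytic and within $1/2$ of one on $|z|\le r$. They equal one at $z=0$.

The projections fix all Taylor coefficients of $e^{\mathcal E_z}$ of order below $k$. Let $e_k$ be the coefficient of $z^k$, and put $\Delta=(I-\mathsf P_1\cdots\mathsf P_n)e_k$. Let $\Delta^{(i)}$ be the conditional expectation of $\Delta$ given $u_1,\dots,u_i$ under $\gamma^{\otimes n}$. Then the Taylor series of $\mathsf p^{(i)}_z-\mathsf q^{(i)}_z$ begins with $z^k\Delta^{(i)}$. Cauchy's estimate for the higher coefficients of $\mathsf p_i-\mathsf q_i$ gives

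$$
\mathsf p_i(1)-\mathsf q_i(1)=\mathsf d_i+\tilde O(b^{k+1}),\qquad \mathsf d_i=\Delta^{(i)}-\Delta^{(i-1)} .
$$

Apply the chain rule for relative entropy, bounding each term by the chi-squared divergence. This yields

$$
\mathrm{KL}(\mathsf p\|\mathsf q)\le4\sum_i\mathbf E_{\mathsf p}\big(\mathsf p_i(1)-\mathsf q_i(1)\big)^2\le8\sum_i\mathbf E_{\mathsf p}\mathsf d_i^2+\tilde O(nb^{2k+2}). \tag{A.8}
$$

*Step 4: The leading term.* Let $\vartheta_j=\sum_{l\ne j}A_{jl}u_l+\sum_lB_{jl}\lambda_l$. Let $t_j$ be the coefficient of $z^k$ in $\exp(zu_j^\top\vartheta_j+z^2u_j^\top A_{jj}u_j/2)$. The difference $e_k-t_j$ has degree below $k$ in $u_j$. Therefore

$$
\Delta=\sum_j\mathsf P_1\cdots\mathsf P_{j-1}(I-\mathsf P_j)\,t_j. \tag{A.9}
$$

Under $\gamma^{\otimes n}$ these summands are orthogonal, and so are the martingale differences $\mathsf d_i$. Hence

$$
\sum_i\mathbf E_\gamma\mathsf d_i^2\le\sum_j\mathbf E_\gamma t_j^2\le C\sum_j\big(\mathbf E_\gamma\|\vartheta_j\|^{2k}+\|A_{jj}\|^k\big). \tag{A.10}
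$$

We next replace $\mathbf E_\gamma$ by $\mathbf E_{\mathsf p}$. Expand each $t_j$ into monomials in $u$, each involving at most $k+1$ units. Only monomials involving $u_i$ contribute to $\mathsf d_i$ through (A.9). Their absolute coefficients sum to $\tilde O(b^k)$ when $j=i$, and to $\tilde O(b^{k-1})\|A_{ji}\|$ when $j\ne i$.

The projections and conditional expectations introduce no new units and enlarge the supremum of a monomial by at most $\tilde O(1)$. So $\mathsf d_i^2$ is a sum of functions of at most $2k+2$ units, whose supremum norms total $\tilde O(b^{2k})$.

Cauchy's estimate also gives $\mathsf p_i(1)=1+\tilde O(b)$, for any ordering of the units. Thus the marginal density under $\mathsf p$ of any $2k+2$ units is $1+\tilde O(b)$. It follows that

$$
\mathbf E_{\mathsf p}\mathsf d_i^2=\mathbf E_\gamma\mathsf d_i^2+\tilde O(b^{2k+1}).
$$

Finally, average over $\lambda$. The first sum in $\vartheta_j$ has independent centered terms under $\gamma^{\otimes n}$. The second is Gaussian before conditioning on an event of probability tending to one. The Marcinkiewicz–Zygmund inequality and $\|\operatorname{Var}\lambda\|\le C$ give

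$$
\mathbf E\|\vartheta_j\|^{2k}\le C\Big(\sum_l\big(\|A_{jl}\|^2+\|B_{jl}\|^2\big)\Big)^k.
$$

By (A.8), (A.10) and smallness, the average relative entropy is at most $C\mathcal I_k+\tilde O(nb^{2k+1})$, which tends to zero. Pinsker's inequality completes the proof. ∎

**Proof of Theorem 3.1:** Condition on $\mu$, $\pi$, all initial outcomes and fixed effects, and the firms' paths. Then $\Pi_B$ is fixed. At the true $\alpha_B$, the residual $u_i(\alpha_B)$ is the Helmert transform of $(\pi_{t,\mu(i)}+\varepsilon_{i,t})_t$.

The rows of $\Phi=\Phi_B(\alpha_B)$ are therefore independent, and $\mathbf E\Phi$ has at most $K$ distinct rows. Hence $\mathsf s_{K+1}(\Pi_B\Phi)\le\|\Pi_B(\Phi-\mathbf E\Phi)\|$. The expected squared Frobenius norm of the last matrix is

$$
\sum_i(\Pi_B)_{ii}\operatorname{tr}\operatorname{Var}\phi(u_i(\alpha_B))\le\operatorname{tr}\Pi_B.
$$

So $\mathbf E\hat Q_B\le1$, and likewise $\mathbf E\hat Q_F\le1$. Apply Markov's inequality. ∎

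**Proof of Theorem 3.2:** (i) Let $e_i=(y_{i,t}-\alpha_iy_{i,t-1})_{t=1}^T$, with time average $\bar e_i$. Put $u_i=H(e_i-\mathbf Ee_i)/\sigma_i$. The vector $(u_i,y_{i,0},\bar e_i)$ is an invertible affine function of $Y_i$. At $\beta=0$ its variance is $I_D\oplus(\Omega_i+\operatorname{diag}(0,\sigma_i^2/T))$, where $\Omega_i=\operatorname{Var}(y_{i,0},v_i)$.

By (A.3) and Lemma A.1(i), the joint variance under $P_\beta$ differs from its value at $\beta=0$ by a small matrix. For large $n$ we may therefore write, in distribution, $\bar e_i=v_i^*+\eta_i$. Here the $\eta_i\sim N(0,\sigma_i^2/T)$ are independent of each other and of the Gaussian vector $(u,y_0,v^*)$.

Apply Lemma A.6 with $\lambda_i$ equal to the centered $(y_{i,0},v_i^*)$, and reconstruct

$$
e_i=v_i^*\mathbf 1+H^\top H\,\mathbf Ee_i+\sigma_iH^\top u_i+\eta_i\mathbf 1 .
$$

Take $v_i^*$ as the fixed effect. Take the conditional mean of the other terms as the cluster's time effects, and the remainder as the error. This is a model of the form (2.2), with $K_0\le K$ clusters per group by (3.1). The claim about the error laws follows from the last sentence of Lemma A.6.

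(ii) By passing to subsequences and exchanging the groups if necessary, we may assume that $S_k\to\infty$. Both $\theta_i$ and $V_i$ are linear in $x_i$, with coefficients common to all banks. Hence the matrix $\mathbf h$ with rows $h_i^\top$ satisfies $\Pi_B\mathbf h=\mathbf h$, and

$$
\hat MW=\Psi(a)\,(\Pi_B\Phi_B(a))^\top\,\mathbf hW .
$$

Since $\hat M$ has at least $K+1$ rows,

$$
\sqrt{S_k}\;\mathsf s_{\min}(W\hat MW)\le\mathsf s_{K+1}(\hat MW)\le C\,\mathsf s_{K+1}(\Pi_B\Phi_B(a))\,\|\mathbf hW\|.
$$

Lemmas A.3 and A.4 hold uniformly in $a$, and $\operatorname{tr}\Pi_B$ is bounded. Thus $\hat Q_B\to\infty$ in probability. ∎

**Proof of Theorem 3.3:** (i) Define $e_i$ as above. By (A.2), both $I-\mathbf R$ and its inverse have bounded norm. So $(y_0,e)$ is Gaussian with bounded means, and its variance has eigenvalues in $[3\sigma^2,C]$ for a constant $\sigma>0$.

We can therefore write $e_i=e_i^*+\eta_i+\varepsilon_i$ in distribution, where $(y_0,e^*)$ is Gaussian and the $\eta_i,\varepsilon_i$ are i.i.d. $N(0,\sigma^2I_T)$, independent of it. Let $v_i$ be the time average of $e_i^*+\eta_i$. Given $(y_0,e^*,v)$, the $nD$ coordinates of the vectors $H(e_i^*+\eta_i)$ are independent normal with variance $\sigma^2$.

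Let $\mathfrak n_s$ be the $N(0,s^2)$ density, and let $h=\pi\sigma/\sqrt{2\log n}$. Replace each coordinate, with conditional mean $x$ say, by an independent draw from $h\mathbb Z$ with probabilities proportional to $\mathfrak n_\sigma(z-x)$. Poisson summation gives, uniformly in $x$,

$$
h\sum_{z\in h\mathbb Z}\mathfrak n_s(z-x)=1+O(e^{-2\pi^2s^2/h^2}),\qquad s\in\{\sigma,\sigma/\sqrt2\}.
$$

We also have

$$
\mathfrak n_\sigma(z-x)\,\mathfrak n_\sigma(w-z)=\mathfrak n_{\sqrt2\sigma}(w-x)\,\mathfrak n_{\sigma/\sqrt2}\big(z-(w+x)/2\big).
$$

After $H\varepsilon_i$ is added, the conditional density of each coordinate has therefore changed by a factor $1+O(n^{-2})$. The time average of $\varepsilon_i$ is independent of $H\varepsilon_i$. So the law of the data has changed by $O(1/n)$ in total variation.

By Gaussian tail bounds, all lattice draws are at most $C\sqrt{\log n}$ in absolute value with probability tending to one. Set any larger draw to zero. The lattice vector $z_i$ of unit $i$ now takes at most $(C\log n)^D$ values. Use $z_i$ as the cluster label and $H^\top z_i$ as the vector of time effects. The resulting law lies in $\mathcal H_K^{\mathrm N}$.

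(ii) *Choice of pairs.* Let $\Sigma^\circ$ be the variance computed from (A.2) with $\beta_ig_{ij}$ in place of $J_{ij}$. The two weight matrices have bounded $\|\cdot\|_*$-norm and differ entrywise by $O(1/n)$. Hence $\Sigma^\circ$ and $\Sigma$ also differ entrywise by $O(1/n)$.

For a linked bank $i$ and firm $j$, the $\Sigma^\circ$-variance of $(Y_i,Y_j)$ is a matrix polynomial in $\beta$. Call this polynomial, together with $(g_{ij},g_{ji})$, the *type* of the pair. It depends only on the weighted network within distance $2T$ of the pair, so there are finitely many types.

Call $\beta$ *good* for a type if no nonzero contrast of $Y_i$ is uncorrelated with $(y_{i,0},Y_j)$ under $\Sigma^\circ$. The covariance of $Y_i$ with this vector is

$$
\big[\ \omega+O(\|\beta\|^2),\quad \beta_{FB}g_{ij}G_1+\beta_{BF}g_{ji}G_2+O(\|\beta\|^2)\ \big].
$$

The remainders vanish if one entry of $\beta$ is zero.

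Suppose that $\beta\neq0$ is sufficiently small or has one zero entry. Divide the second block by $\|\beta\|$ and apply Lemma A.2. It shows that $\beta$ is good for every type with a link carrying the larger of $|\beta_{FB}|$ and $|\beta_{BF}|$. Goodness is the nonvanishing of a Gram determinant, which is therefore a nonzero polynomial in $\beta$ for each type. So almost every $\beta$ is good for all types.

In each case of the theorem, Assumption 3.1(i) and the degree bound now provide a set $\mathcal M$ of at least $cn$ disjoint pairs of a single type for which $\beta$ is good.

*The test.* Let $X(a)$ be the $\Sigma^\circ$-covariance of $u_i(a)$ with $(y_{i,0},Y_j)$ for this type. It has full row rank for every $a$. Put

$$
\zeta_i(a)=(X(a)X(a)^\top)^{-1}X(a)\,(y_{i,0},Y_j^\top)^\top .
$$

Its $\Sigma^\circ$-covariance with $u_i(a)$ is $I_D$. Let $m=\lfloor c_1\log n\rfloor$. For $s,s'\in m^{-1/2}\{1,\dots,m\}^D$, define

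$$
\hat A(a)_{s,s'}=\frac1{|\mathcal M|}\sum_{(i,j)\in\mathcal M}\exp\big(\mathrm i\,s^\top u_i(a)-\mathrm i\,s'^\top\zeta_i(a)\big).
$$

Reject when $\min_a\mathsf s_{\min}(\hat A(a))>n^{-1/4}$.

*Size.* Under $\mathcal H_K$, condition as in the proof of Theorem 3.1. The matrix $\mathbf E\hat A(\alpha_B)$ is a sum of at most $K$ matrices of rank at most one. The entries of $\hat A(\alpha_B)$ have variance at most $1/|\mathcal M|$. If $K<m^D$, the rejection probability is at most $m^{2D}\sqrt n/|\mathcal M|\to0$.

*Power.* Under $P_\beta$, the normal characteristic function gives

$$
\mathbf E\hat A(a)_{s,s'}=b_s\,e^{-\|s-s'\|^2/2}\,b'_{s'}+\tilde O(1/n),\qquad |b_s|,|b'_{s'}|\ge e^{-Cm}.
$$

The middle factor defines the $D$-fold tensor power of the Toeplitz matrix $(e^{-(l-l')^2/(2m)})_{l,l'\le m}$. By Poisson summation, the symbol of this Toeplitz matrix satisfies

$$
\sqrt{2\pi m}\sum_{l\in\mathbb Z}e^{-m(x+2\pi l)^2/2}\ge e^{-\pi^2m/2},\qquad |x|\le\pi .
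$$

The smallest eigenvalue of a Toeplitz matrix is at least the minimum of its symbol. Hence, for $c_1$ small and $n$ large,
$$\mathsf s_{\min}(\mathbf E\hat A(a))\ge e^{-Cm}-\tilde O(1/n)\ge2n^{-1/4}\quad\text{for all }a.$$

The pairs are disjoint and $\|\Sigma\|\le C$. Applying (A.1) to each entry and its derivative in $a$ gives $\mathbf E\sup_a\|\hat A(a)-\mathbf E\hat A(a)\|^2=\tilde O(1/n)$. The power therefore tends to one. ∎
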